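# NP-hardness of the final time search in lossless convexification with one semi-continuous input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification turns an optimal control problem with semi-continuous inputs into a convex program once the final time is fixed. The final time is then left to a scalar search. This paper proves that the search is NP-hard, even when all the conditions for losslessness hold. Our plant has one input, one integrator and undamped modes with polynomially bounded integer frequencies, and it must be steered between two given states. The transfer is always possible in 7 time units. Nevertheless, with $n$ states, the minimum time is NP-hard to approximate within any fixed power of $n$, and the feasible final times can form $2^{\Omega(n^{1/3})}$ separate windows. For a chain of $n$ integrators with linear terminal constraints, the problem is also NP-hard and there can be $2^{\Omega(n)}$ windows. Terminal constraints are imposed exactly. The first result survives an exponentially small terminal tolerance, but not an inverse-polynomial one.

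## 1 Introduction

We prove a lower bound on the work needed to choose the final time in optimal control problems with semi-continuous inputs. Such an input is either off or has a norm between two positive bounds. The difficulty lies in the shape of the following set.

**Definition 1.** A time $T\ge0$ is *feasible* if some admissible input meets the terminal constraint at exactly time $T$. A *window* is a connected component of the set of feasible times.

Lossless convexification originated in rocket landing [3, 4]. Malyuta, Szmuk and Açıkmeşe [1] extended it to several semi-continuous inputs, with a free final time. They show that their relaxation is exact under four conditions, and infer that the problems meeting these conditions are solvable in polynomial time. The same inference is drawn for a larger class in [2]. However, the relaxation is convex only after the final time is fixed. That time is found by bisection or golden section search in [1, 4], and it is taken as given in the discrete-time theory of [5].

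Bisection presupposes a single window. It is known in motion planning that double and triple integrators can have more than one [6, 7]. Other convergent minimum-time algorithms are surveyed and extended in [8]. One might therefore hope that a better search restores a polynomial bound.

The closest hardness results that we know do not exclude this. Reachability with a polytope of inputs is at least as hard as long-standing positivity or zero problems, in discrete time [9] and, for set targets, in continuous time [10]. Testing nonnegativity of an uncontrolled linear output is NP-hard [11]. These results concern unbounded horizons, over which the plant can oscillate arbitrarily many times.

We show that the search is NP-hard with a single input, a point target, a horizon of 7 and polynomially many oscillations. In this regime each fixed-time problem can be solved to high accuracy in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the complexity claim of [1] therefore fails for a free final time, if running time is to be polynomial in the data and in the number of accurate digits. The exactness theorem of [1] is not affected.

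The proof starts from the fact that it is hard to decide whether a parabola meets a projected polytope. This idea is due to Pardalos and Vavasis [12] and Matsui [13]. Our use of three-index tables is suggested by De Loera and Onn [14]. The new step is to realize this geometry in a controllable plant whose whole terminal state is prescribed. We do so by placing the target at the end of a short bang-bang burst, whose switching times absorb all the unwanted terminal constraints.

Section 2 states the problem and Section 3 the results. Section 4 collects the tools for the proofs in Section 5. Section 6 exhibits a gap in the feasible times of the docking model of [1]. Sections 7 and 8 give open questions and conclusions.

*Notation*: $\mathbf 1$ is the all-ones vector and $f_+=\max(f,0)$. A trigonometric polynomial is a real function $f(s)=\sum_\omega\hat f(\omega)e^{\mathrm i\omega s}$ with finitely many integer frequencies $\omega$. We write $\|f\|=\sum_\omega|\hat f(\omega)|$. This norm bounds $|f|$, is submultiplicative and is invariant under translation. Complexity refers to the Turing model, with rational data written in binary.

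## 2 Problem Statement

The class in [1] has $M$ inputs, each confined to a polyhedral cone, of which at most $K$ are on at a time. For a lower bound it suffices to take $M=K=1$ and a scalar input.

**Problem $\mathcal O$.**
$$
\begin{aligned}
\min_{u,\,t_f}\ & t_f\quad\text{s.t.}\\
&\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,\\
&u(t)\in\{0\}\cup[\tfrac12,1],\\
&Cx(t_f)=x_f .
\end{aligned}
$$

Here $x(t)\in\mathbb R^n$ and $u$ is measurable. The case $C=I$ is a *state-to-state transfer*. The optimal value is denoted $t_f^*$, and it is $+\infty$ if no time is feasible. The relaxation of [1] allows $u(t)\in[0,1]$.

**Assumption 1.** The pair $(A,B)$ is controllable.

This assumption gives every hypothesis of [1]. The cone $\{u:-u\le0\}$ has a full-rank description, the norm bounds are distinct, and the cost has a nonzero gradient. The four conditions hold as follows.

1. The adjoint system is observable by Assumption 1.
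2. The primer vector $y(t)=B^\top e^{-A^\top t}\lambda_0$ is analytic and has isolated zeros for every $\lambda_0\ne0$. So the gain $y_+$ is nonzero at almost every time at which $y\ge0$.
3. There are no two inputs whose gains could tie.
4. The cost depends only on $t_f$ and the terminal constraint only on $x(t_f)$, which gives transversality.

We use two families of plants. A *modal plant* is given by a finite set $\Omega\subset\mathbb Z$ with $0\in\Omega=-\Omega$:
$$
\dot x^\omega=\mathrm i\omega x^\omega+u,\qquad x^{-\omega}=\overline{x^\omega},\qquad\omega\in\Omega. \tag{1}
$$
It models the rigid-body velocity and the undamped flexible modes of a structure driven by one thruster. Taking real and imaginary parts gives $n=|\Omega|$ states and integer matrices $A,B$. We put $\|x\|_\infty=\max_\omega|x^\omega|$.

The *integrator chain* is $\dot x_j=x_{j+1}$ for $1\le j<n$ and $\dot x_n=u$. Both families satisfy Assumption 1.

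## 3 Hardness of the Final Time Search

This section states that the windows can list the satisfying assignments of any Boolean formula. A *formula* $\Phi$ is a conjunction of clauses with at most three literals each, in $k\ge1$ variables. Its *size* is the number of variables plus the number of clauses. An assignment $z\in\{0,1\}^k$ is represented by
$$
\tau(z)=3\sum_{j=1}^k4^{-j}z_j\in[0,1).
$$
Different assignments give values at least $3\cdot4^{-k}$ apart.

**Theorem 1.** *Let $\Phi$ have size at most $L$, and let $R\ge80$ be an integer. In time polynomial in $L$ and $R$ one can construct an integer $N\ge7R$, a modal plant with $n=\Theta(L^3)$ states and frequencies below $2N=O(R^2n)$, and rational states $x_0,x_f$. The transfer from $x_0$ to $x_f$ has these properties:*

*(a) Every $T\ge7$ is feasible.*

*(b) A time $T\ge20/R$ is feasible if $4\tan(NT/2)=\tau(z)$ for a satisfying assignment $z$.*

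*(c) If $T\le6$ is feasible, then $|4\tan(NT/2)-\tau(z)|\le4^{-k}$ for a satisfying assignment $z$.*

*Only $x_0$ depends on $\Phi$, and $n$ depends only on $L$. Part (c) remains true with a terminal tolerance of $2^{-\mathrm{poly}(L,R)}$.*

**Corollary 1.** *Fix an integer $c\ge1$. It is NP-hard to approximate the minimum time of a state-to-state transfer within a factor $n^c$, even if $t_f^*\le7$ and $\|A\|$ is bounded by a polynomial in $n$ that depends on $c$. This holds*

*(i) for Problem $\mathcal O$ with a modal plant;*

*(ii) for $\dot x=Ax+Bu$ with a scalar input $|u|\le1$, a Hurwitz matrix $A$ and a controllable pair $(A,B)$.*

*In case (i) there can be $2^{\Omega(n^{1/3})}$ windows.*

If the target may be a subspace, no oscillation is needed.

**Theorem 2.** *Let $\Phi$ have size at most $L$, and let $H\ge2$ be an integer. In time polynomial in $L$ and $\log H$ one can construct $n=\Theta(L)$ and a rational matrix $C$ with these properties. For the integrator chain with $x_0=(0,0,-1,0,\dots,0)$ and terminal constraint $Cx(t_f)=0$:*

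*(a) The time $1+\tau(z)$ is feasible for every satisfying assignment $z$.*

*(b) Every feasible $T\le H$ is within $4^{-k}$ of such a time.*

*Hence it is NP-hard to distinguish $t_f^*\le2$ from $t_f^*>H$, and there can be $2^{\Omega(n)}$ windows.*

### 3.1 Discussion of the Hypotheses and Special Cases

The following consequences of classical results show why the hard instances have this form. They are not used in the proofs.

*Fixed final time.* Take a modal plant and a rational $T\le7$. The support function of the reachable set is the integral of the positive part of a trigonometric polynomial, so it can be evaluated by root isolation. The ellipsoid method [15] then gives the distance from $x_f$ to the reachable set in time polynomial in the data, the largest frequency and the number of digits. The hardness in Theorem 1 thus comes from the single variable $t_f$.

*Coarse tolerances.* That distance is Lipschitz in $T$ with constant $1+2N\|x_0\|_\infty$. A uniform sweep of $[0,7]$ therefore finds a time no later than $t_f^*$ with terminal error at most $\delta$, using $O((1+N\|x_0\|_\infty)/\delta)$ solves. Theorem 1 shows that the dependence on $1/\delta$ cannot be made polynomial in $\log(1/\delta)$ unless $\mathrm P=\mathrm{NP}$.

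*Equilibrium targets.* If an admissible input holds the plant at the target state, the feasible times form a half-line and bisection is valid.

*Integrator chains with a point target.* The two theorems cannot be merged. Numbers $c_0,\dots,c_{n-1}$ are the moments of a function $[0,T]\to[0,1]$ exactly when the coefficients of $1,w,\dots,w^n$ in $\exp(\sum_jc_jw^{j+1})$ are moments of a probability measure on $[0,T]$. This is equivalent to positive semidefiniteness of two Hankel matrices [16]. For a state-to-state transfer, their entries are polynomials in $T$ of degree $O(n)$. There are then only polynomially many windows.

## 4 Reachable Sets and Error Bounds

This section gives two standard facts and two elementary estimates. Write $v(s)=u(T-s)$, so that $x(T)=e^{AT}x_0+\int_0^Te^{As}Bv(s)\,ds$.

**Fact 1** (bang-bang principle [17]). *The set $\mathcal R(T)$ of vectors $\int_0^Te^{As}Bv(s)\,ds$, with $v$ measurable and $0\le v\le1$, is compact and convex. Each of its points is attained with $v\in\{0,1\}$.*

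Problem $\mathcal O$ and its relaxation therefore have the same feasible times, and we may work with $v\in[0,1]$. Pointwise maximization gives
$$
\max_{x\in\mathcal R(T)}\lambda^\top x=\int_0^T(\lambda^\top e^{As}B)_+\,ds. \tag{2}
$$

**Fact 2** ([18, Theorem 10.5], with zero objective). *Let $G$ be an integer matrix with $\ell$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Ga\le\delta\mathbf 1$ with $\delta\ge0$, then some $\tilde a$ satisfies $G\tilde a\le0$ and $\|a-\tilde a\|_\infty\le\ell\Delta\delta$.*

**Lemma 1.** *(a) Let $f$ be a trigonometric polynomial of degree at most $r$, and let $s_0,\dots,s_{2r}\in[0,\pi]$ be at least $\gamma$ apart. Then*
$$
\|f\|\le(2r+1)(\pi/\gamma)^{2r}\max_j|f(s_j)|.
$$
*(b) Let $f$ be $\Lambda$-Lipschitz on a compact interval $J$, with $f\le\Lambda|J|$. Then $\max_Jf\le(4\Lambda\int_Jf_+)^{1/2}$.*

*Proof.* (a) Apply Lagrange interpolation to $e^{\mathrm irs}f(s)$, which is a polynomial in $e^{\mathrm is}$. The coefficients of each numerator have absolute sum at most $2^{2r}$. Each denominator has modulus at least $(2\gamma/\pi)^{2r}$.

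(b) If the maximum is $a>0$, then $f\ge a/2$ on a subinterval of length $a/(2\Lambda)\le|J|/2$. ∎

Below, $X\lesssim Y$ means $X\le2^{p}Y$, where $Y\ge0$ and $p$ is a fixed polynomial in $L$ and $R$. In Section 5.4 it is a polynomial in $L$ and $\log H$. The factor $2^p$ never depends on $T$, on a test function, or on the small parameter $\eta$ introduced later. We take $\eta=2^{-p'}$ with a polynomial $p'$ so large that each of the finitely many inequalities $1\lesssim\sqrt\eta$ derived below is false.

## 5 Hardness Proof

The proof of Theorem 1 has three parts. We first encode the formula by linear inequalities with a parameter on a conic. We then build a plant whose free motion runs along this conic. Finally, we compare feasibility of the transfer with feasibility of the inequalities. Theorem 2 reuses the encoding.

### 5.1 Encoding the Formula

Let
$$
\mathcal P=\{\beta\in\mathbb R^3:\ \beta_1^2=\beta_0\beta_2,\ 0\le\beta_0\le2,\ \beta_2\ge0,\ \beta_0+\beta_2\ge1\}.
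$$

**Lemma 2.** *From $\Phi$ and $L$ one can compute, in polynomial time, a number $\varepsilon=2^{-O(L)}$, a rational subspace $\mathcal V\subset\mathbb R^D$ orthogonal to $\mathbf 1$, and an affine map $\mu:\mathbb R^3\to\mathbb R^D$ with rational coefficients of $O(L)$ bits, such that:*

*(a) If $z$ satisfies $\Phi$ and $\beta=\beta_0(1,\tau(z),\tau(z)^2)$ with $0<\beta_0\le2$, then some $\nu\in\mu(\beta)+\mathcal V$ has $\nu\ge\varepsilon\mathbf 1$.*

*(b) If $\beta\in\mathcal P$ and some $\nu\in\mu(\beta)+\mathcal V$ has $\nu\ge-\varepsilon\mathbf 1$, then $\beta_0>0$ and $|\beta_1/\beta_0-\tau(z)|\le4^{-k}$ for a satisfying assignment $z$.*

*There is a short version with $D=\Theta(L)$. There is also a cyclic version with $D=2d(d+2)(d+4)$, where $d=\Theta(L)$ is odd and depends only on $L$. In that version $\mathcal V$ consists of all vectors with entries*
$$
(-1)^j\big(a_{j\bmod d}+a'_{j\bmod(d+2)}+a''_{j\bmod(d+4)}\big),\qquad0\le j<D, \tag{3}
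$$
*for arbitrary real sequences $a,a',a''$.*

*Proof.* **Step 1: a homogeneous linear system.** Take real unknowns $\beta$ and $z_j,p_j$ for $1\le j\le k$. Define linear forms by $r_0=\beta_1$, $q_0=\beta_2$ and
$$
r_j=4r_{j-1}-3z_j,\qquad q_j=16q_{j-1}-9z_j-6p_j .
$$
Impose
$$
0\le z_j\le\beta_0,\quad p_j\ge0,\quad p_j\ge z_j+r_j-\beta_0,\quad r_k=0,\quad q_k\ge0,\quad\beta_2\le\beta_0 .
$$
Also require the literals of each clause to sum to at least $\beta_0$, where a literal is $z_j$ or $\beta_0-z_j$.

Let $z$ be a satisfying assignment and $\beta=(1,\tau(z),\tau(z)^2)$. Then $r_j\in[0,1)$ and $r_k=0$. Choosing $p_j=z_jr_j$ gives $q_j=r_j^2$ by induction, and all constraints hold. They continue to hold after scaling by any $\beta_0>0$.

Conversely, take any real solution with $\beta_0=1$. Averaging the two lower bounds on $p_j$ with weights $1-z_j$ and $z_j$ gives $p_j\ge z_jr_j-z_j(1-z_j)$. Hence
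$$
\begin{aligned}
q_j-r_j^2&=16(q_{j-1}-r_{j-1}^2)-9z_j(1-z_j)-6(p_j-z_jr_j)\\
&\le16(q_{j-1}-r_{j-1}^2)-3z_j(1-z_j).
\end{aligned}
$$
Since $q_k\ge0$ and $r_k=0$, we obtain
$$
z_j(1-z_j)\le16^k(\beta_2-\beta_1^2),\qquad\beta_1=3\textstyle\sum_j4^{-j}z_j . \tag{4}
$$

**Step 2: normal form.** All these linear forms are computed from the unknowns by $O(L)$ additions and subtractions in total. Give each intermediate result its own variable, and write $r_k=0$ as two inequalities. The system now has variables $a_1,\dots,a_\ell$ with $(a_1,a_2,a_3)=\beta$. Its constraints are equations $a_i=a_j+a_l$ and sign conditions $a_i\ge0$ with $i>3$. By adding unused variables, we make $\ell=\Theta(L)$ depend only on $L$.

Put $U=2^{\ell+3}$. We prescribe ranges for some of the sums $a_i+a'_j+a''_l$:

| Triple $(i,j,l)$ | Range |
|---|---|
| $(i,i,0)$ and $(i,0,i)$, for $1\le i\le\ell$ | $\{0\}$ |
| $(i,j,l)$, for each equation $a_i=a_j+a_l$ | $\{0\}$ |
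| $(i,0,0)$, for $i=1,2,3$ | $\{\beta_{i-1}\}$ |
| $(i,0,0)$, for each sign condition | $[0,U]$ |

The short version uses only these triples. For the cyclic version, let $d$ be the least odd integer above $\ell$. Use all triples with $0\le i<d$, $0\le j<d+2$ and $0\le l<d+4$, and give the unlisted ones the range $[-U,U]$.

A triple with range $[\underline c,\overline c]$ contributes two coordinates. On them, $\mu(\beta)$ has entries $\varepsilon-\underline c$ and $\varepsilon+\overline c$, and the vectors of $\mathcal V$ have entries $a_i+a'_j+a''_l$ and its negative. Thus $\mathcal V\perp\mathbf 1$. The numbers $2,d,d+2,d+4$ are pairwise coprime, so the Chinese remainder theorem puts the cyclic version in the form (3).

**Step 3: the two properties.** For (a), take the solution from Step 1. Its unknowns lie in $[0,2]$, so $|a_i|\le2^{\ell+1}$. Set $a'_i=a''_i=-a_i$, and let all remaining entries, including those of index $0$, be zero. Every sum lies in its range, which says that $\nu\ge\varepsilon\mathbf 1$.

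For (b), every sum lies within $2\varepsilon$ of its range. Moving constants from $a'$ and $a''$ to $a$, we may assume $a'_0=a''_0=0$. The table then shows that $(a_1,\dots,a_\ell)$ violates each constraint by at most $6\varepsilon$. The constraint rows have absolute sum at most 3, so all subdeterminants are at most $3^\ell$. By Fact 2 there is an exact solution whose parameter $\tilde\beta$ is within $\varepsilon_1=(2+6\ell3^\ell)\varepsilon$ of $\beta$.

If $\varepsilon_1\le1/8$, then $\tilde\beta_2\le\tilde\beta_0$ and $\beta\in\mathcal P$ imply $\beta_0,\tilde\beta_0\ge1/4$ and $\|\beta\|_\infty\le3$. So $\tilde\beta/\tilde\beta_0$ is within $O(\varepsilon_1)$ of $(1,t,t^2)$, where $t=\beta_1/\beta_0$. Divide the exact solution by $\tilde\beta_0$. By (4), each $z_j$ is within $O(16^k\varepsilon_1)$ of 0 or 1.

Choose $\varepsilon=2^{-c_0L}$ with a large absolute integer $c_0$. The rounded assignment $z$ then satisfies every clause, and (4) gives $|t-\tau(z)|\le4^{-k}$. ∎

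### 5.2 The Plant and Its Boundary Conditions

Use the cyclic version of Lemma 2 and put $\theta_j=2\pi j/D$. By (3), the complexification of $\mathcal V$ is spanned by the characters $(e^{\mathrm im\theta_j})_j$ for which $m$ is odd and divisible by at least two of $d,d+2,d+4$. Let $\mathcal K$ consist of all *other* integers $m$ with $|m|<D$. This set is symmetric, contains 0 and has $\Theta(D)$ elements.

Let $\mathcal G$ be the space of trigonometric polynomials with frequencies in $\mathcal K$. For $\nu\in\mathbb R^D$ and $g\in\mathcal G$, write $\nu[g]=\sum_j\nu_jg(\theta_j)$. Orthogonality of characters gives
$$
\nu[g]=0\quad\text{for }\nu\in\mathcal V,\qquad\mathbf 1[g]=D\hat g(0). \tag{5}
$$

The plant is (1) with
$$
N=4R^2D,\qquad\Omega=\{Rm+j:\ m\in\mathcal K,\ j\in\{0,\pm1,\pm N\}\}.
$$
These sums are distinct and less than $2N$ in absolute value, so $n=5|\mathcal K|$.

Let $\mathcal E$ be the space of trigonometric polynomials with frequencies in $\Omega$. It is the dual of the state space under $\langle x,f\rangle=\sum_\omega\hat f(\omega)x^\omega$, and
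$$
|\langle x,f\rangle|\le\|x\|_\infty\|f\|,\qquad\langle e^{As}B,f\rangle=f(s),\qquad\langle e^{AT}x,f\rangle=\langle x,f(\cdot+T)\rangle .
$$
Each $f\in\mathcal E$ has a unique expansion
$$
f(s)=g_1(Rs)+g_2(Rs)\cos s+g_3(Rs)\sin s+g_4(Rs)\cos Ns+g_5(Rs)\sin Ns \tag{6}
$$
with $g_i\in\mathcal G$, and $\|g_i\|\le\|f\|$.

**The target.** Define
$$
\kappa=R^2/40,\qquad\psi(s)=\kappa(1-\cos s),\qquad h(s)=\cos Ns-\psi(s).
$$
On $[0,\pi]$ we have $2s^2/\pi^2\le1-\cos s\le s^2/2$. Together with $6\le2\pi-20/R$, this gives
$$
0\le\psi\le\tfrac12\ \text{ on }[0,2\pi/R],\qquad\psi\ge2\ \text{ on }[20/R,6]. \tag{7}
$$
Let $v^*(s)=1$ if $0\le s\le20/R$ and $h(s)>0$, and let $v^*(s)=0$ otherwise. By (7), $v^*$ is the indicator of $\{h>0\}$ on all of $[0,6]$. The nominal target is
$$
x^*=\int_0^{20/R}e^{As}Bv^*(s)\,ds .
$$

**The initial state.** The ellipse
$$
\beta(\varphi)=(1+\cos\varphi,\ 4\sin\varphi,\ 16(1-\cos\varphi))
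$$
lies in $\mathcal P$, and $\beta_1/\beta_0=4\tan(\varphi/2)$ whenever $\beta_0>0$. Write $\mu(\beta(\varphi))=\mu^0+\mu^{\rm c}\cos\varphi+\mu^{\rm s}\sin\varphi$. Using (6), define a state $\xi$ by
$$
\langle\xi,f\rangle=-\kappa^{-1}\mu^0[g_1]+\mu^{\rm c}[g_4]-\mu^{\rm s}[g_5].
$$
Then $\|\xi\|_\infty\lesssim1$. The nominal initial state is $\eta\xi$.

For $g\in\mathcal G$, put $f_g(s)=h(s)g(Rs)\in\mathcal E$ and $g_T=g(\cdot+RT)\in\mathcal G$. In the expansion (6) of $f_g(\cdot+T)$, the first, fourth and fifth components are $-\kappa g_T$, $\cos(NT)g_T$ and $-\sin(NT)g_T$. Therefore
$$
\langle e^{AT}\xi,f_g\rangle=\mu(\beta(NT))[g_T]. \tag{8}
$$

### 5.3 The Feasible Times

Define the *margin* $\vartheta(T)=\min\{G_T(f):f\in\mathcal E,\ \|f\|=1\}$, where
$$
G_T(f)=\int_0^Tf_+\,ds-\langle x^*,f\rangle+\eta\langle e^{AT}\xi,f\rangle . \tag{9}
$$
By (2) and convex separation, the nominal transfer is feasible at time $T$ exactly when $\vartheta(T)\ge0$. The next two lemmas leave room for rounding the data.

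**Lemma 3.** *If $T\le6$ and $\vartheta(T)\ge-\eta^2$, then $|4\tan(NT/2)-\tau(z)|\le4^{-k}$ for a satisfying assignment $z$.*

*Proof.* Let $\lambda\in\mathcal V^\perp$ have nonnegative entries. The normalized Fejér kernel
$$
F(\theta)=D^{-2}\Big|\sum_{j=0}^{D-1}e^{\mathrm ij\theta}\Big|^2
$$
is nonnegative, has degree $D-1$ and has norm 1. It equals 1 at $\theta_0$ and vanishes at the other $\theta_j$. Define $g$ by $g_T=\sum_j\lambda_jF(\cdot-\theta_j)$. Since $\lambda\perp\mathcal V$, we have $g\in\mathcal G$. Moreover $g\ge0$, $g_T(\theta_j)=\lambda_j$ and $\|g\|\le\lambda^\top\mathbf 1$.

On $[0,6]$ we have $(f_g)_+=f_gv^*$. Hence $\int_0^T(f_g)_+\le\langle x^*,f_g\rangle$, and (8) gives
$$
-\eta^2\|f_g\|\le G_T(f_g)\le\eta\,\lambda^\top\mu(\beta(NT)).
$$
Now $\|f_g\|\le(1+2\kappa)\lambda^\top\mathbf 1$, and we may assume $\eta(1+2\kappa)\le\varepsilon$. Thus $\lambda^\top(\mu(\beta(NT))+\varepsilon\mathbf 1)\ge0$ for every nonnegative $\lambda\in\mathcal V^\perp$. By Farkas' lemma, some $\nu\in\mu(\beta(NT))+\mathcal V$ has $\nu\ge-\varepsilon\mathbf 1$. Lemma 2(b) applies. ∎

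**Lemma 4.** *If $T$ is as in Theorem 1(a) or (b), then $\vartheta(T)>\eta^2$.*

*Proof.* Suppose that $\|f\|=1$ and $G_T(f)\le\eta^2$. We show that $\|f\|\lesssim\sqrt\eta$, which contradicts the choice of $\eta$.

**Step 1: $f$ nearly has the sign pattern of $h$.** Put $I=\int_0^T(f_+-fv^*)\,ds$. The integrand is $f_+$ where $v^*=0$ and $(-f)_+$ where $v^*=1$, so $I\ge0$. Since $T\ge20/R$, we have $G_T(f)=I+\eta\langle e^{AT}\xi,f\rangle$. Consequently
$$
I\lesssim\eta,\qquad\langle e^{AT}\xi,f\rangle\le\eta. \tag{10}
$$
Let $\delta=(8NI)^{1/2}\lesssim\sqrt\eta$. We have $|f|\le1$ and $|f'|\le2N$. On any closed interval in $[0,T]$ of length at least $1/N$, Lemma 1(b) therefore gives
$$
f\le\delta\ \text{ if }v^*=0\text{ a.e. there},\qquad f\ge-\delta\ \text{ if }v^*=1\text{ a.e. there}. \tag{11}
$$

Consider the intervals $J_j=[2j\pi/N,(2j+1)\pi/N]$ for $0\le j<4RD$. They lie in $[0,2\pi/R]$, and $h$ is strictly decreasing on each. By (7), $h$ has one zero $s_j\in J_j$, and $Ns_j-2j\pi\in[\pi/3,\pi/2]$. Both parts into which $s_j$ divides $J_j$ have length at least $1/N$. Hence
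$$
|f(s_j)|\le\delta,\qquad f\ge-\delta\ \text{ on }[2j\pi/N,\,s_j]. \tag{12}
$$

**Step 2: the case $T\ge7$.** Here $v^*=1$ on $[0,1/N]$ and $v^*=0$ on $[2\pi,2\pi+1/N]\subset[0,T]$. Since $f$ has period $2\pi$, (11) gives $|f|\le\delta$ on $[0,1/N]$. Lemma 1(a), applied at equally spaced points, yields $\|f\|\lesssim\sqrt\eta$. From now on, $T$ is as in Theorem 1(b).

**Step 3: $f$ is nearly a multiple of $h$.** Take $g=g_4$ in (6). Then
$$
f(s)-f_g(s)=P(s)+Q(s)\sin Ns,
$$
where $\deg P\le R(D-1)+1$ and $\deg Q\le R(D-1)$. Let $X=\|P\|+\|Q\|$ and
$$
W=P^2-(1-\psi^2)Q^2 .
$$
At $s_j$ we have $f_g=0$ and $\sin^2Ns_j=1-\psi(s_j)^2$. Thus, by (12),
$$
|W(s_j)|=|f(s_j)|\,|P(s_j)-Q(s_j)\sin Ns_j|\le\delta X .
$$
The degree of $W$ is below $2RD$, and the $4RD$ points $s_j$ are at least $\pi/N$ apart. Lemma 1(a) gives $\|W\|\lesssim\delta X$.

On $[1,2]$ we have $\psi\ge2$, so $P^2+Q^2\le W\lesssim\delta X$ there. Applying Lemma 1(a) to $P$ and to $Q$ on that interval gives $X\lesssim(\delta X)^{1/2}$. Therefore
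$$
\|f-f_g\|\le X\lesssim\delta\lesssim\sqrt\eta. \tag{13}
$$

**Step 4: the multiplier $g$ is small.** Abbreviate $\mu=\mu(\beta(NT))$. By (8), (10) and (13),
$$
\mu[g_T]\le\eta+\|\xi\|_\infty X\lesssim\sqrt\eta. \tag{14}
$$

By hypothesis $NT\equiv\varphi\pmod{2\pi}$, where $\varphi=2\arctan(\tau(z)/4)$. So $0\le\varphi<\pi/3$ and $\cos\varphi\ge15/17$. For $0\le j<2D$, choose $s\in[0,2\pi/R)$ congruent to $T+\pi j/(RD)$ modulo $2\pi/R$. Then $g(Rs)=g_T(\pi j/D)$. Also $Ns\equiv\varphi\pmod{2\pi}$, because $2RD$ divides $N$.

It follows from (7) that $h(s)\ge1/3$, and from (12) that $f(s)\ge-\delta$. Hence
$$
g_T(\pi j/D)\ge-\delta',\qquad\delta'=3(\delta+X)\lesssim\sqrt\eta .
$$

The polynomial $\tilde g=g_T+\delta'$ belongs to $\mathcal G$ and is nonnegative at all $2D$ points $\pi j/D$. Its degree is below $D$, so its Fourier coefficients equal the discrete Fourier coefficients on these points. None of them exceeds the constant coefficient in modulus. By (5), $\|\tilde g\|\le2\cdot\mathbf 1[\tilde g]$.

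Take $\nu\in\mu+\mathcal V$ with $\nu\ge\varepsilon\mathbf 1$ from Lemma 2(a). Every $\theta_j$ is among the $2D$ points, so (5) and (14) give
$$
\varepsilon\,\mathbf 1[\tilde g]\le\nu[\tilde g]=\mu[\tilde g]=\mu[g_T]+\delta'\,\mathbf 1^\top\mu\lesssim\sqrt\eta .
$$
Thus $\|g\|\le\|\tilde g\|+\delta'\lesssim\sqrt\eta$. Finally $\|f\|\le\|h\|\|g\|+X\lesssim\sqrt\eta$. ∎

*Proof of Theorem 1.* Choose rational $x_0$ and $x_f$ within $\eta^2/4$ of $\eta\xi$ and $x^*$ in the norm $\|\cdot\|_\infty$. This takes polynomial time. The coordinates of $\xi$ are explicit rational combinations of roots of unity. The switching times of $v^*$ are found by isolating the roots of $h$, which is a rational polynomial of degree $N$ in $\cos s$. The integrals defining $x^*$ are then elementary.

Rounding changes the margin by at most $\eta^2/2$, for every $T$. Lemma 4 gives (a) and (b). If the rounded transfer can be made with terminal error at most $\eta^2/2$, then $\vartheta(T)\ge-\eta^2$, and Lemma 3 gives (c). The plant, $x^*$ and $\eta$ depend only on $L$ and $R$. ∎

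*Proof of Corollary 1.* Take $R=80n^{2c}$, which is allowed because $n$ depends only on $L$. As $T$ ranges over $[20/R,21/R]$, the angle $NT$ makes a full turn. Hence $t_f^*\le21/R$ if $\Phi$ is satisfiable, and $6\le t_f^*\le7$ otherwise. The ratio exceeds $n^{2c}$, so an approximation within a factor $n^c$ decides satisfiability. This proves (i).

For (ii), replace $A$ by the Hurwitz matrix $\tilde A=A-\alpha I$, where $\alpha>0$. On $[0,7]$ this changes the margin by at most $\alpha(25+7\|x_0\|_\infty)$. A rational $\alpha$ of polynomial length makes this at most $\eta^2/2$, so (a)–(c) still hold for $T\le7$. The substitution $\tilde u=2u-1$, $\tilde x=2x+\tilde A^{-1}B$ turns the relaxed problem into $\dot{\tilde x}=\tilde A\tilde x+B\tilde u$ with $|\tilde u|\le1$.

To count windows, take $k=L$ variables and no clauses. The conditions in Theorem 1(c) define $2^k$ disjoint closed subsets of $[0,6]$ that cover its feasible times. By (b), each contains a feasible time. There are thus at least $2^L=2^{\Omega(n^{1/3})}$ windows. ∎

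### 5.4 The Integrator Chain

*Proof of Theorem 2.* Use the short version of Lemma 2, and put $\mu_T=\mu(1,T-1,(T-1)^2)$. The argument of $\mu$ lies in $\mathcal P$.

Let $S(s)\in\mathbb R^D$ list the squares of the Lagrange basis polynomials for the nodes $1/D,2/D,\dots,1$. Then $S\ge0$, $\deg S=2D-2$, and $S(j/D)$ is the $j$-th unit vector. The basis polynomials sum to 1, so $\mathbf 1^\top S\ge1/D$.

Let $Y(s)$ be the $(2D-1)$-fold integral of $\mu_s$ from 0. It has degree at most $2D+1$. Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$, which is rational. Take $n=2D+2$. Since $B,AB,\dots,A^{n-1}B$ is a basis and $A^n=0$, there is a unique rational $C$ with
$$
Ce^{As}B=\Pi\big(S(s)+\eta Y(s)\big).
$$
The stated initial condition is $x_0=-A^{2D-1}B$. Differentiating $2D-1$ times gives $Ce^{AT}x_0=-\eta\Pi\mu_T$. So $T$ is feasible exactly when some $v:[0,T]\to[0,1]$ satisfies
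$$
\eta^{-1}\int_0^TSv\,ds+\int_0^TYv\,ds\ \in\ \mu_T+\mathcal V. \tag{15}
$$

For (b), let $T\le H$ and suppose that (15) holds. We have $H\lesssim1$, $\|\mu_T\|_1\lesssim1$, and $\|Y\|_1\lesssim1$ on $[0,H]$. Summing the entries of (15) and using $\mathcal V\perp\mathbf 1$ gives $\int v\lesssim\eta$. Hence $\|\int Yv\|_\infty\lesssim\eta$, and this norm is at most $\varepsilon$ for small $\eta$. The left side of (15) is therefore at least $-\varepsilon\mathbf 1$, and Lemma 2(b) applies.

For (a), let $T=1+\tau(z)$ with $z$ satisfying, and suppose that $T$ is infeasible. By (2) and separation in $\mathcal V^\perp$, some $\lambda\in\mathcal V^\perp$ with $\|\lambda\|_1=1$ satisfies
$$
\int_0^T\big(\lambda^\top(S+\eta Y)\big)_+\,ds<\eta\,\lambda^\top\mu_T .
$$
In particular $\lambda^\top\mu_T>0$. Lemma 1(b) gives $\lambda^\top(S+\eta Y)\lesssim\sqrt\eta$ on $[0,1]$. Evaluating at the nodes, we find $0\le\delta\lesssim\sqrt\eta$ with $\lambda\le\delta\mathbf 1$. With $\nu$ from Lemma 2(a),
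$$
0<\lambda^\top\mu_T=\lambda^\top\nu=\delta\mathbf 1^\top\nu-(\delta\mathbf 1-\lambda)^\top\nu\le\delta\,\mathbf 1^\top\mu_T-\varepsilon(1-D\delta).
$$
This implies $1\lesssim\sqrt\eta$, a contradiction.

The hardness statement follows from (a) and (b). The formula with $L$ variables and no clauses gives at least $2^L$ windows, as before. ∎

## 6 Docking Example

The hard instances have many states, but a first gap already appears in the docking model of [1]. It is the double integrator effect described in [6], and it can be checked by hand. In that model at most four thrusters fire, each giving at most $0.01\ \mathrm{m/s^2}$. Along the rotation axis of the station the dynamics are $\ddot r=a$, with $|a|\le0.04\ \mathrm{m/s^2}$.

We change only the boundary conditions. The spacecraft starts on the axis 10 m from the port, approaching at 1 m/s, and must arrive with the same velocity. Coasting shows that $T=10$ s is feasible. At any feasible time we have $\int_0^Ta\,dt=0$, and therefore
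$$
T-10=\int_0^T(T/2-t)\,a(t)\,dt\le0.01\,T^2 .
$$
This inequality fails throughout $12\le T\le88$. A bisection that tests any time in this range concludes that more time is needed and discards the optimum. The example says nothing against the trajectory computed in [1], whose boundary conditions are different.

## 7 Future Work

Theorem 1 uses complex eigenvalues and Theorem 2 uses a subspace target. We do not know whether state-to-state transfers are hard for single-input plants with a general real spectrum. Nor do we know whether the exponent $n^{1/3}$ in Corollary 1 can be raised to $n$. For vehicles of fixed order, explicit bounds on the number of windows would help in designing searches with a global guarantee.

## 8 Conclusion

An exact convex relaxation of the input constraints does not remove the non-convexity in the final time. With one semi-continuous input and all the conditions of [1] in force, the feasible final times can encode the satisfying assignments of an arbitrary formula. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time guarantee for this class needs a further restriction, such as a fixed final time, a coarse terminal tolerance, or structure that limits the windows.
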